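\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\MCov}{MCov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ed}{\,\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ptwo}{\mathcal{P}_2}
\newcommand{\Ext}{\mathscr{E}^t}
\newcommand{\Back}[1]{\mathscr{P}^{cx}_{\preceq #1}}
\newcommand{\Forw}[1]{\mathscr{P}^{cx}_{#1\preceq}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Projections in convex order from a single coupling]
{Wasserstein projections in convex order and metric extrapolation from a single coupling}
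\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Kim, Kim and Natale relating the backward and forward $W_2$-projections in convex order to metric extrapolation. One orthogonal projection in $L^2$ produces a coupling that solves all three problems, and only textbook facts are needed to check this. The same coupling yields the stability estimates, with better H\"older exponents for the forward projection.
\end{abstract}

\maketitle

\section{Introduction}

Let $\Ptwo(\R^d)$ be the space of probability measures with finite second moment, equipped with the quadratic Wasserstein distance $W_2$. The convex order $\mu\preceq\nu$ means that $\int f\ed\mu\le\int f\ed\nu$ for every convex $f:\R^d\to\R$. Alfonsi, Corbetta and Jourdain \cite{ACJ} associated two projections with this order:
\[
\text{(backward)}\ \ \Back{\nu}(\mu)\coloneqq\argmin_{\rho\preceq\nu}W_2^2(\rho,\mu),
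\qquad
\text{(forward)}\ \ \Forw{\mu}(\nu)\coloneqq\argmin_{\mu\preceq\rho}W_2^2(\rho,\nu).
\]
The first is always uniquely defined, and so is the second when $\nu$ has a density. Kim, Kim and Natale \cite{KKN} studied their dependence on $\mu$ and $\nu$ by means of a third variational problem.

\subsection{Metric extrapolation}
A minimizing geodesic on $[0,t]$ is a curve $\gamma$ in $\Ptwo(\R^d)$ with $W_2(\gamma(s),\gamma(s'))=\frac{|s-s'|}{t}W_2(\gamma(0),\gamma(t))$ for all $s,s'$. A geodesic joining $\nu_0$ to $\nu_1$ in unit time need not extend to a time $t>1$. As a substitute for the missing endpoint, Gallou\"et, Natale and Todeschi \cite{GNT24,GNT25} proposed
\begin{equation}\label{eq:ext}
\Ext(\nu_0,\nu_1)\coloneqq\argmin_{\rho\in\Ptwo(\R^d)}
\left\{\frac{W_2^2(\rho,\nu_1)}{2(t-1)}-\frac{W_2^2(\rho,\nu_0)}{2t}\right\}.
\end{equation}
The main theorem of \cite{KKN}, restated below as Theorem~\ref{th:main}, says that up to dilations the two projections lie on geodesics ending at $\Ext(\nu_0,\nu_1)$, and that one strongly convex potential generates both geodesics.

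Its proof in \cite{KKN} combines three duality theories: Toland duality for \eqref{eq:ext} \cite{GNT25}, the Brenier--Strassen theorem of Gozlan and Juillet \cite{GJ}, and the duality for the forward projection of Kim and Ruan \cite{KR}. Some of these ingredients have shorter proofs. The Brenier--Strassen theorem follows from cyclical monotonicity for weak transport costs \cite{BBP,BP}, or from dual attainment for such costs \cite{BPRS}. The most direct route we know to the backward half of the theorem is the recent one in \cite[Section~3]{GNT26}. It lifts \eqref{eq:ext} to random variables and derives two dual problems, by measurable selection and by a minimax theorem.

\subsection{Main results}
We prove the whole of Theorem~\ref{th:main}, including the well-posedness of the three problems, without dualizing any of them and without Strassen's theorem. Choose a coupling $(X,Y)$ of $\mu$ and $\nu$ for which the residual $Z=X-\E[Y\mid X]$ has the least $L^2$ norm. The first-order condition says that $(Y,Z)$ is optimal for the \emph{classical} transport problem, so an ordinary Brenier potential is available (Lemma~\ref{lem:coupling}). Three short inequalities then show that the laws of
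\[
X-Z,\qquad (t-1)Z,\qquad Y+Z
\]
are the backward projection, an extrapolation and the forward projection (Lemma~\ref{lem:three}). The geodesics of the theorem are the linear interpolations from $X-Z$ and from $Y$ to $(t-1)Z$.

The objects in this argument are known. The coupling solves the barycentric transport problem of \cite{GRST}, which was linked to the backward projection in \cite{ACJ,GJ} and to extrapolation in \cite{GNT25}. Its first-order condition is \cite[(2.2)]{AJ}, and the equality of the two projection distances is \cite[Corollary~4.4]{ACJ}. The dual optimizer was identified with a Brenier potential from $\nu_0$ to the extrapolation in \cite{GNT25,GNT26}. The simplification comes from reading this potential off the first-order condition at the outset, after which each minimizer only has to be verified.

We then derive the stability estimates from the same coupling. One inequality gives the bounds of \cite{AJ,KKN} for the backward projection, and lowers the Lipschitz constant of $\Ext(\nu_0,\cdot)$ from $2t$ in \cite{KKN} to the optimal value $t$ (Proposition~\ref{prop:back}). The one-dimensional case is Proposition~\ref{prop:line}. For the forward projection, \cite{KKN} obtains the H\"older exponent $1/6$ from the stability theorem for Wasserstein barycenters of \cite{CDM}. We replace that theorem by an estimate on difference quotients, and obtain the exponent $1/2$ for bounded supports and $2/7$ for bounded second moments (Proposition~\ref{prop:forward}). We need neither a lower bound on the density nor a convex support. Our constant depends on the size of the data. This dependence is absent from the statement in \cite{KKN}, but it is necessary (Remark~\ref{rem:constant}).

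\section{The correspondence between projections and extrapolation}

Random vectors are square integrable and $\R^d$-valued. We write $[A]$ for the law of $A$, and set $\ip AB\coloneqq\E[A\cdot B]$ and $\|A\|^2\coloneqq\ip AA$. The set of couplings of $\mu$ and $\nu$ is $\Pi(\mu,\nu)$. A pair $(A,B)$ is \emph{optimal} if $\|A-B\|=W_2([A],[B])$. Equivalently, $\ip AB$ equals its maximum $\MCov([A],[B])$ over pairs with the same marginals. By gluing, we can always adjoin a new vector that has a prescribed coupling with a given vector $A$ and is independent of all the others conditionally on $A$.

We use three standard facts. In each, $w:\R^d\to\R\cup\{+\infty\}$ is proper, convex and lower semi-continuous.
\begin{enumerate}
\item[(F1)] A pair $(A,B)$ is optimal if and only if, for some $w$, almost surely $B\in\partial w(A)$, that is, $w(A)+w^*(B)=A\cdot B$. If $[A]$ has a density, then $B=\nabla w(A)$ and the optimal coupling is unique \cite[Theorem~2.12]{Vil}.
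\item[(F2)] The minimizing geodesics on $[0,t]$ are the curves $s\mapsto[(1-\frac st)A+\frac stB]$ with $(A,B)$ optimal. The optimal coupling between an interior point of such a curve and an endpoint is unique \cite[Lemma~7.2.1 and Theorem~7.2.2]{AGS}.
\item[(F3)] The Moreau envelope $\psi(x)=\min_y\{w(y)+\frac12|x-y|^2\}$ is finite, convex and $C^1$. The minimum is attained only at the unique $y$ with $x-y\in\partial w(y)$, and $\nabla\psi(x)=x-y$ \cite{Mor}.
\end{enumerate}
In (F1), both $w(A)$ and $w^*(B)$ are integrable, because their sum is and $w,w^*$ have affine minorants. In (F3), $|\psi|$ grows at most quadratically. Finally, the inequality defining $\preceq$ extends to $f=w$ by monotone convergence.

Throughout, $D^\lambda(x)\coloneqq\lambda x$ and $\theta\coloneqq(t-1)/t$.

\begin{theorem}[{\cite[Theorem~1]{KKN}}]\label{th:main}
Let $t>1$ and $\nu_0,\nu_1\in\Ptwo(\R^d)$. There is a lower semi-continuous, $\theta$-strongly convex function $u:\R^d\to\R\cup\{+\infty\}$ with the following properties.
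\begin{enumerate}
\item Exactly one minimizing geodesic $\gamma$ on $[0,t]$ satisfies $\gamma(1)=\nu_1$ and $\gamma(t)=\Ext(\nu_0,\nu_1)$. For this geodesic,
\[
\gamma(s)=(s\,\Id+(1-s)\nabla u^*)_\#\nu_1\quad(0\le s\le t),
\qquad \gamma(0)=\Back{\nu_0}(D^{1/\theta}_\#\nu_1).
\]
\item If $\nu_0$ has a density, exactly one minimizing geodesic $\tilde\gamma$ on $[0,t]$ satisfies $\tilde\gamma(0)=\nu_0$ and $\tilde\gamma(t)=\Ext(\nu_0,\nu_1)$. For this geodesic,
\[
\tilde\gamma(s)=((1-s)\Id+s\nabla u)_\#\nu_0\quad(0\le s\le t),
\qquad \tilde\gamma(1)=\Forw{\nu_1}(D^\theta_\#\nu_0).
\]
\end{enumerate}
\end{theorem}

We first construct the coupling.

\begin{lemma}\label{lem:coupling}
Let $\mu,\nu\in\Ptwo(\R^d)$. There are $X\sim\mu$, $Y\sim\nu$ and a proper lower semi-continuous convex function $w$ such that $P\coloneqq\E[Y\mid X]$ and $Z\coloneqq X-P$ satisfy
\begin{equation}\label{eq:key}
Z\in\partial w(Y)\cap\partial w(P)\quad\text{a.s.},\qquad \E w(P)=\E w(Y).
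\end{equation}
\end{lemma}

\begin{proof}
For $\pi\in\Pi(\mu,\nu)$ with disintegration $(\pi_x)_x$, let $b_\pi(x)=\int y\ed\pi_x(y)$. The map $\pi\mapsto b_\pi\in L^2(\mu;\R^d)$ is affine, and it is bounded by Jensen's inequality. It is weakly continuous, since $\int f\cdot b_\pi\ed\mu=\int f(x)\cdot y\ed\pi$ is continuous on $\Pi(\mu,\nu)$ for bounded continuous $f$, and such $f$ are dense. As $\Pi(\mu,\nu)$ is convex and compact, the image is a closed convex set. Let $b_\pi$ be the orthogonal projection of $\Id$ onto this set, and take $(X,Y)\sim\pi$.

For any $Y'\sim\nu$ coupled with $X$, the variational inequality of the projection gives
\[
\ip Z{Y'}=\ip Z{\E[Y'\mid X]}\le\ip ZP=\ip ZY,
\]
where the equalities hold because $Z$ is a function of $X$. By gluing, every coupling of $[Z]$ and $\nu$ is the law of such a pair $(Z,Y')$. Thus $(Y,Z)$ is optimal, and (F1) provides $w$ with $Z\in\partial w(Y)$. The Fenchel--Young and Jensen inequalities now give
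\[
\ip ZP\le\E w^*(Z)+\E w(P)\le\E w^*(Z)+\E w(Y)=\ip ZY=\ip ZP.
\]
Both are therefore equalities, which is the rest of \eqref{eq:key}.
\end{proof}

\begin{lemma}\label{lem:three}
In the setting of Lemma~\ref{lem:coupling}:
\begin{enumerate}
\item[(a)] $[P]$ is the unique minimizer defining $\Back\nu(\mu)$;
\item[(b)] $[(t-1)Z]$ is the unique minimizer defining $\Ext(\nu,D^\theta_\#\mu)$, for every $t>1$;
\item[(c)] $[Y+Z]$ is a minimizer defining $\Forw\mu(\nu)$, and the only one if $\nu$ has a density.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Jensen's inequality, $[P]\preceq\nu$. For any $Y'$ coupled with $X$,
\begin{equation}\label{eq:vi}
[Y']\preceq\nu\quad\Longrightarrow\quad
\ip Z{Y'}\le\E w^*(Z)+\E w(Y')\le\E w^*(Z)+\E w(Y)=\ip ZP.
\end{equation}
Given $\rho\preceq\nu$, take $Y'\sim\rho$ with $(X,Y')$ optimal. Then \eqref{eq:vi} yields
\begin{equation}\label{eq:pyth}
W_2^2(\mu,\rho)=\|Z+P-Y'\|^2\ge\|Z\|^2+\|P-Y'\|^2\ge W_2^2(\mu,[P])+W_2^2([P],\rho).
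\end{equation}

(b) Put $\nu_0=\nu$, $\nu_1=D^\theta_\#\mu$ and $\rho=D^{t-1}_\#\sigma$ in \eqref{eq:ext}, and expand the squares. Up to an additive constant, the functional equals $\theta F(\sigma)$, where
\begin{equation}\label{eq:F}
F(\sigma)\coloneqq\frac12\int|z|^2\ed\sigma(z)-\MCov(\sigma,\mu)+\MCov(\sigma,\nu).
\end{equation}
Since $(Y,Z)$ is optimal and $\E[X-Y\mid X]=Z$,
\[
F([Z])\le\tfrac12\|Z\|^2-\ip Z{X-Y}=-\tfrac12\|Z\|^2.
\]
Given $\sigma$, take $Z'\sim\sigma$ with $(X,Z')$ optimal and with $Z'$ independent of $Y$ conditionally on $X$. Then
\[
F(\sigma)\ge\tfrac12\|Z'\|^2-\ip{Z'}{X-Y}=\tfrac12\|Z'\|^2-\ip{Z'}Z\ge F([Z])+\tfrac12\|Z'-Z\|^2.
\]

(c) Since $\E[Y+Z\mid X]=X$, we have $\mu\preceq[Y+Z]$. Clearly $W_2([Y+Z],\nu)\le\|Z\|$. By \eqref{eq:key} and (F3), the Moreau envelope $\psi$ of $w$ satisfies
\begin{equation}\label{eq:env}
\nabla\psi(X)=Z,\qquad \E\psi(X)=\int w\ed\nu+\tfrac12\|Z\|^2.
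\end{equation}
Given $\rho\in\Ptwo(\R^d)$ with $\mu\preceq\rho$, take $V\sim\rho$ with $(Y,V)$ optimal. Then
\[
\tfrac12W_2^2(\rho,\nu)=\tfrac12\|V-Y\|^2\ge\E\psi(V)-\E w(Y)\ge\E\psi(X)-\E w(Y)=\tfrac12\|Z\|^2.
\]
Hence $[Y+Z]$ is a minimizer. If $\rho$ is also one, the first inequality is an equality, so $V-Y\in\partial w(Y)$. When $\nu$ has a density, this means $V-Y=\nabla w(Y)=Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Apply the lemmas with $\mu=D^{1/\theta}_\#\nu_1$ and $\nu=\nu_0$, and set
\[
u\coloneqq\theta\big(w+\tfrac12|\cdot|^2\big).
\]
By \eqref{eq:key} and (F1), the pairs $(P,(t-1)Z)$ and $(Y,(t-1)Z)$ are optimal. By (F2) and Lemma~\ref{lem:three}(b), they generate two minimizing geodesics ending at $\Ext(\nu_0,\nu_1)$:
\begin{align*}
\gamma(s)&\coloneqq\big[(1-\tfrac st)P+s\theta Z\big]=\big[(1-s)P+s\theta X\big],\\
\tilde\gamma(s)&\coloneqq\big[(1-\tfrac st)Y+s\theta Z\big]=\big[(1-s)Y+s\theta(Y+Z)\big].
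\end{align*}

We have $\theta X\sim\nu_1$ and $\theta X=\theta(Z+P)\in\partial u(P)$. As $u$ is strongly convex, this reads $P=\nabla u^*(\theta X)$. Together with Lemma~\ref{lem:three}(a), it gives the formulas in (1). Suppose that an optimal pair $(A,B)$ generates a geodesic agreeing with $\gamma$ at times $1$ and $t$. Then the law of $(\theta A+B/t,B)$ is the unique optimal coupling of $\gamma(1)$ and $\gamma(t)$. This determines the law of $(A,B)$, and so $\gamma$ is unique.

If $\nu_0$ has a density, then $\theta(Y+Z)=\nabla u(Y)$, and $\tilde\gamma$ is unique by (F1) and (F2). Dilations preserve $\preceq$ and multiply $W_2$ by a constant, so Lemma~\ref{lem:three}(c) gives $\tilde\gamma(1)=D^\theta_\#\Forw\mu(\nu_0)=\Forw{\nu_1}(D^\theta_\#\nu_0)$.
\end{proof}

\section{Stability of the backward projection and of the extrapolation}

The rest of the paper concerns the stability estimates. Fix two pairs $(\mu,\nu)$ and $(\tilde\mu,\tilde\nu)$, mark with a tilde the objects that Lemma~\ref{lem:coupling} attaches to the second, and set
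\[
\delta\coloneqq W_2(\mu,\tilde\mu),\qquad \eta\coloneqq W_2(\nu,\tilde\nu).
\]
By gluing, we form a Markov chain
\begin{equation}\label{eq:chain}
(X,\tilde X,\tilde Y,Y'),\qquad Y'\sim\nu,\quad\|X-\tilde X\|=\delta,\quad\|\tilde Y-Y'\|=\eta.
\end{equation}
The vectors $P,Z$ are functions of $X$, and $\tilde P,\tilde Z$ are functions of $\tilde X$. The Markov property and \eqref{eq:vi} give $\ip Z{\tilde P}=\ip Z{\tilde Y}\le\ip Z{Y'}+\eta\|Z\|\le\ip ZP+\eta\|Z\|$. The conclusion involves only the joint law of $(X,\tilde X)$, so it also holds with the two pairs exchanged:
\begin{equation}\label{eq:cross}
\ip Z{\tilde P-P}\le\eta\|Z\|,\qquad \ip{\tilde Z}{P-\tilde P}\le\eta\|\tilde Z\|.
\end{equation}
Moreover, \eqref{eq:pyth} with $\rho=\nu$ shows that $\|Z\|\le W_2(\mu,\nu)$. Likewise $\|\tilde Z\|\le W_2(\tilde\mu,\tilde\nu)$.

\begin{proposition}\label{prop:back}
For all measures in $\Ptwo(\R^d)$ and all $t>1$,
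\begin{align*}
W_2(\Back\nu(\mu),\Back{\tilde\nu}(\tilde\mu))
&\le W_2(\mu,\tilde\mu)+\sqrt{(W_2(\mu,\nu)+W_2(\mu,\tilde\nu))\,W_2(\nu,\tilde\nu)},\\
W_2(\Ext(\nu_0,\nu_1),\Ext(\nu_0,\tilde\nu_1))&\le t\,W_2(\nu_1,\tilde\nu_1).
\end{align*}
\end{proposition}

\begin{proof}
We follow the Hilbert space argument of \cite[Section~2]{AJ}, keeping track of the residuals. Expanding $\delta^2=\|(P-\tilde P)+(Z-\tilde Z)\|^2$ and using \eqref{eq:cross}, we get
\[
\|P-\tilde P\|^2+\|Z-\tilde Z\|^2\le\delta^2+2\eta\,(\|Z\|+\|\tilde Z\|).
\]
If $\eta=0$, both norms on the left are at most $\delta$. If $\delta=0$, they are equal, and so $\|P-\tilde P\|^2\le\eta(\|Z\|+\|\tilde Z\|)$. The first claim follows from Lemma~\ref{lem:three}(a) and the triangle inequality through $\Back{\tilde\nu}(\mu)$. The second follows from Lemma~\ref{lem:three}(b) and the case $\eta=0$, since $(t-1)/\theta=t$.
\end{proof}

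The constant $t$ is attained when $\nu_0,\nu_1,\tilde\nu_1$ are Dirac masses.

\section{Stability of the projections in one dimension}

On the line both projections are Lipschitz \cite{JMP}. The first bound below appears in \cite{AJ,KKN}. The second appears in \cite{JMP,KKN} with $2\eta$ in place of $\eta$.

\begin{proposition}\label{prop:line}
If $d=1$, then $W_2(\Back\nu(\mu),\Back{\tilde\nu}(\tilde\mu))\le\delta+\eta$. If in addition $\nu$ and $\tilde\nu$ have densities, then $W_2(\Forw\mu(\nu),\Forw{\tilde\mu}(\tilde\nu))\le\delta+\eta$.
\end{proposition}

\begin{proof}
The quantile function $\rho\mapsto q_\rho$ maps $\Ptwo(\R)$ isometrically onto the closed convex cone of nondecreasing functions in $L^2(0,1)$. Let $S$ be the orthogonal projection onto this cone, and let $f=q_\mu-q_\nu$. Then \eqref{eq:F} reads $F(\sigma)=\int_0^1(\frac12q_\sigma^2-q_\sigma f)$, so $q_{[Z]}=Sf$. The optimal pairs $(P,Z)$ and $(Y,Z)$ are comonotone, so their quantile functions add. We recover the formulas of \cite{ACJ} in the form
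\[
q_{[P]}=q_\mu-Sf=q_\nu+(\Id-S)f,\qquad q_{[Y+Z]}=q_\nu+Sf=q_\mu-(\Id-S)f.
\]
Both $S$ and $\Id-S$ are non-expansive. Hence $q_{[P]}$ and $q_{[Y+Z]}$ are $1$-Lipschitz in each of $q_\mu$ and $q_\nu$.
\end{proof}

\section{Stability of the forward projection in arbitrary dimensions}

Let $Q_R\coloneqq[-R,R]^d$, and let $\tau_R$ be the projection onto $Q_R$, which truncates each coordinate. We measure the change in the data by
\[
\eps\coloneqq\big(\delta^2+\eta^2+4\eta\,W_2(\tilde\mu,\tilde\nu)\big)^{1/2}.
\]
In this section $C$ denotes constants depending only on $d$, $M$ and $R$.

\begin{proposition}\label{prop:forward}
Let $\nu$ be supported in $Q_R$ with density at most $M$, and let $\tilde\nu$ have a density.
\begin{enumerate}
\item If $\mu,\tilde\mu,\tilde\nu$ are supported in $Q_R$, then
\[
W_2(\Forw\mu(\nu),\Forw{\tilde\mu}(\tilde\nu))\le C\eps^{1/2}.
\]
\item If $\mu,\tilde\mu,\tilde\nu$ have second moments at most $R^2$, then
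\[
W_2(\Forw\mu(\nu),\Forw{\tilde\mu}(\tilde\nu))\le C\eps^{2/7}.
\]
\end{enumerate}
\end{proposition}

\begin{remark}\label{rem:constant}
The bound in \cite[Proposition~5]{KKN} is a constant times
\[
\delta^{1/6}+\eta^{1/6}+(W_2(\nu,\tilde\mu)+W_2(\tilde\nu,\tilde\mu))^{1/12}\eta^{1/12},
\]
which is comparable to $\eps^{1/6}$. Since $\eps\le C$ in Proposition~\ref{prop:forward}, both parts imply a bound of this form. The constant in \cite{KKN} is stated to depend only on $d$ and $\nu$, and this cannot hold. Indeed, take $\tilde\nu=\nu$, and let $\mu,\tilde\mu$ be the Dirac masses at $0$ and $a$. The projections have means $0$ and $a$, so their distance is at least $|a|$, whereas the bound grows like $|a|^{1/6}$. The constant in \cite[Theorem~1.5]{CDM}, from which that bound is derived, does depend on the radius of a ball containing all the supports.
\end{remark}

The proof rests on the fact that a small Fenchel--Young gap forces a vector to be close to the gradient. This principle is familiar in the stability theory of optimal transport: see \cite{WW} for the use of the gap, and \cite{CDMpush,Ford} for integral bounds on the oscillation of a subdifferential. We prove the elementary version that we need.

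\begin{lemma}\label{lem:gap}
Let $A$ take values in $Q_R$ and have density at most $M$. Let $\varphi$ be a proper lower semi-continuous convex function, almost surely differentiable at $A$. Suppose that $G\coloneqq\varphi(A)+\varphi^*(B)-A\cdot B$ satisfies $\E G\le\eps^2$. Then, for every $L>0$,
\[
\E|\tau_L(B)-\tau_L(\nabla\varphi(A))|\le C\sqrt L\,\eps.
\]
\end{lemma}

\begin{proof}
Fix a coordinate vector $e_i$ and $h>0$. When $\varphi(y)<\infty$, consider the interval
\[
I(y)=\left[\frac{\varphi(y)-\varphi(y-he_i)}h,\ \frac{\varphi(y+he_i)-\varphi(y)}h\right],
\]
whose endpoints may be infinite, and let $\ell(y)$ be the length of $I(y)\cap[-L,L]$. Put $\ell(y)=0$ when $\varphi(y)=\infty$. By convexity, the intervals $I(y+khe_i)$, $k\in\mathbb Z$, have disjoint interiors, so $\sum_k\ell(y+khe_i)\le2L$. The integral of $\ell$ along any line parallel to $e_i$ is therefore at most $2Lh$, and $\E\ell(A)\le2LhM(2R)^{d-1}$.

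The inequalities $\varphi^*(B)\ge B\cdot(A\pm he_i)-\varphi(A\pm he_i)$ place $B_i$ within distance $G/h$ of $I(A)$. This interval contains $\partial_i\varphi(A)$. Hence
\[
\E|\tau_L(B)_i-\tau_L(\nabla\varphi(A))_i|\le\E\ell(A)+\E G/h\le CLh+\eps^2/h.
\]
Optimize in $h$ and sum over $i$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:forward}]
We work with the chain \eqref{eq:chain}. Set $\varphi=w+\frac12|\cdot|^2$ and
\[
Z'=\nabla w(Y'),\qquad V=Y'+Z'=\nabla\varphi(Y'),\qquad \tilde V=\tilde Y+\tilde Z.
\]
The pair $(Y',Z')$ has the law of $(Y,Z)$. By Lemma~\ref{lem:three}(c), the two forward projections are $[V]$ and $[\tilde V]$.

Since $\varphi^*=\frac12|\cdot|^2-\psi$, the gap of the pair $(Y',\tilde V)$ is
\[
G=w(Y')+\tfrac12|\tilde V-Y'|^2-\psi(\tilde V)\ge0.
\]
By Jensen's inequality, the convexity of $\psi$ and \eqref{eq:env},
\[
\E\psi(\tilde V)\ge\E\psi(\tilde X)\ge\E\psi(X)+\ip Z{\tilde X-X}
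=\int w\ed\nu+\tfrac12\|\tilde X-P\|^2-\tfrac12\delta^2.
\]
We also have $\|\tilde V-Y'\|\le\|\tilde Z\|+\eta$, while \eqref{eq:cross} gives
\[
\|\tilde X-P\|^2=\|\tilde Z+\tilde P-P\|^2\ge\|\tilde Z\|^2-2\eta\|\tilde Z\|+\|P-\tilde P\|^2.
\]
Combining these bounds, we obtain
\begin{equation}\label{eq:gap}
2\,\E G+\|P-\tilde P\|^2\le\delta^2+\eta^2+4\eta\|\tilde Z\|\le\eps^2.
\end{equation}
Lemma~\ref{lem:gap} then yields
\begin{equation}\label{eq:trunc}
\E|\tau_L(\tilde V)-\tau_L(V)|\le C\sqrt L\,\eps\qquad\text{for all }L>0.
\end{equation}

(1) Here $V$ and $\tilde V$ take values in $Q_{3R}$. Taking $L=3R$ in \eqref{eq:trunc}, we get
\[
\|V-\tilde V\|^2\le C\,\E|V-\tilde V|\le C\eps.
\]

(2) We have to couple the tails differently. The norms $\|Z\|,\|V\|,\|\tilde V\|$ are at most $C$, so we may assume $0<\eps\le1$. Let $U=Y'+Z$. By \eqref{eq:gap},
\[
\|U-\tilde V\|\le\eta+\delta+\|P-\tilde P\|\le3\eps,
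\]
so it suffices to compare $[U]$ and $[V]$. Let $L\ge1$. Since $Y'\in Q_R$, a coordinatewise comparison gives $|\tau_L(Z)-\tau_L(Z')|\le|\tau_{L+R}(U)-\tau_{L+R}(V)|$. Thus, by \eqref{eq:trunc},
\[
\Delta\coloneqq\E|\tau_L(Z)-\tau_L(Z')|\le C\sqrt L\,\eps.
\]
Let $p(r)=\mathbb P(Z\in Q_r,\ Z'\notin Q_r)$. As $|\tau_L(z)|_\infty=\min(|z|_\infty,L)$, we have $\int_0^Lp(r)\ed r\le\Delta$. Fix $r\in[L/2,L]$ with $p(r)\le2\Delta/L$.

Split $[U]$ and $[V]$ into three pieces each, as below. Corresponding pieces have the same mass, because $[Z]=[Z']$.
\begin{itemize}
\item Couple $U$ on $\{Z\notin Q_r\}$ with $V$ on $\{Z'\notin Q_r\}$ by gluing along the common law of $Z$ and $Z'$. The displacement is a difference of two points of $Q_R$, so the quadratic cost is at most $C\,\mathbb P(Z\notin Q_r)\le CL^{-2}$.
\item On $\{Z,Z'\in Q_r\}$ keep the pair $(U,V)$. The cost is at most $CL\Delta$.
\item Couple $U$ on $\{Z\in Q_r,\,Z'\notin Q_r\}$ with $V$ on $\{Z'\in Q_r,\,Z\notin Q_r\}$ in any way. Both lie in $Q_{L+R}$, so the cost is at most $CL^2p(r)\le CL\Delta$.
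\end{itemize}
Therefore $W_2^2([U],[V])\le C(L^{-2}+L^{3/2}\eps)$. The choice $L=\eps^{-2/7}$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACJ} A.~Alfonsi, J.~Corbetta and B.~Jourdain,
\emph{Sampling of probability measures in the convex order by Wasserstein projection},
Ann. Inst. Henri Poincar\'e Probab. Stat. \textbf{56} (2020).

\bibitem{AJ} A.~Alfonsi and B.~Jourdain,
\emph{Wasserstein projections in the convex order: regularity and characterization in the quadratic Gaussian case},
arXiv:2506.23981.

\bibitem{AGS} L.~Ambrosio, N.~Gigli and G.~Savar\'e,
\emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures},
2nd ed., Birkh\"auser, 2008.

\bibitem{BBP} J.~Backhoff-Veraguas, M.~Beiglb\"ock and G.~Pammer,
\emph{Existence, duality, and cyclical monotonicity for weak transport costs},
Calc. Var. Partial Differential Equations \textbf{58} (2019).

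\bibitem{BP} J.~Backhoff-Veraguas and G.~Pammer,
\emph{Applications of weak transport theory},
Bernoulli \textbf{28} (2022).

\bibitem{BPRS} M.~Beiglb\"ock, G.~Pammer, L.~Riess and S.~Schrott,
\emph{The fundamental theorem of weak optimal transport},
arXiv:2501.16316.

\bibitem{CDM} G.~Carlier, A.~Delalande and Q.~M\'erigot,
\emph{Quantitative stability of barycenters in the Wasserstein space},
Probab. Theory Related Fields \textbf{188} (2024).

\bibitem{CDMpush} G.~Carlier, A.~Delalande and Q.~M\'erigot,
\emph{Quantitative stability of the pushforward operation by an optimal transport map},
arXiv:2401.01088.

\bibitem{Ford} W.~Ford,
\emph{Quantitative stability, coercivity and uniqueness of optimal transport plans},
arXiv:2609.35574.

\bibitem{GNT24} T.~O. Gallou\"et, A.~Natale and G.~Todeschi,
\emph{From geodesic extrapolation to a variational BDF2 scheme for Wasserstein gradient flows},
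Math. Comp. \textbf{93} (2024).

\bibitem{GNT25} T.~O. Gallou\"et, A.~Natale and G.~Todeschi,
\emph{Metric extrapolation in the Wasserstein space},
arXiv:2407.10516.

\bibitem{GNT26} T.~O. Gallou\"et, A.~Natale and G.~Todeschi,
\emph{Toland duality and particle approximations for signed Wasserstein barycenters},
arXiv:2609.17073.

\bibitem{GJ} N.~Gozlan and N.~Juillet,
\emph{On a mixture of Brenier and Strassen theorems},
Proc. Lond. Math. Soc. \textbf{120} (2020).

\bibitem{GRST} N.~Gozlan, C.~Roberto, P.-M. Samson and P.~Tetali,
\emph{Kantorovich duality for general transport costs and applications},
J. Funct. Anal. \textbf{273} (2017).

\bibitem{JMP} B.~Jourdain, W.~Margheriti and G.~Pammer,
\emph{Lipschitz continuity of the Wasserstein projections in the convex order on the line},
Electron. Commun. Probab. \textbf{28} (2023).

\bibitem{KKN} J.~Kim, Y.-H. Kim and A.~Natale,
\emph{Stability of Wasserstein projections in convex order via metric extrapolation},
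arXiv:2507.19221.

\bibitem{KR} Y.-H. Kim and Y.~L. Ruan,
\emph{Backward and forward Wasserstein projections in stochastic order},
J. Funct. Anal. \textbf{286} (2024).

\bibitem{Mor} J.-J. Moreau,
\emph{Proximit\'e et dualit\'e dans un espace hilbertien},
Bull. Soc. Math. France \textbf{93} (1965).

\bibitem{Vil} C.~Villani,
\emph{Topics in Optimal Transportation},
American Mathematical Society, 2003.

\bibitem{WW} S.~Wang and X.~Wang,
\emph{Quantitative stability of optimal transport via regularization},
arXiv:2610.09640.

\end{thebibliography}
\end{document}
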